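\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{The Hardness Threshold for Minimizing the Covariance of an\\ Unbiased Randomly Signed Sum is $1-\Theta(1/\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $v_1,\ldots,v_n\in\R^d$ have Euclidean norm at most $1$. We seek a random signing $x\in\{\pm1\}^n$ with $\E[x]=0$ for which the covariance of $\sum_i x(i)v_i$ has small operator norm. The Gram--Schmidt Walk always achieves norm at most $1$. Zhang showed that it is NP-hard to tell whether the optimum is $0$ or exceeds some small constant.

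We locate the point at which this problem becomes hard. It is NP-hard to tell whether the optimum is $0$ or exceeds $1-C_1/\log n$, while a semidefinite program tells in polynomial time whether it is at most $c_2$ or exceeds $1-c_2/\log n$. Here $C_1,c_2>0$ are absolute constants. When the optimum is at most $c_2$, we also sample a signing with covariance norm at most $1-c_2/\log n$, in polynomial time in a real-arithmetic model.
\end{abstract}

\section{Introduction}

Let $\V=v_1,\ldots,v_n\in\R^d$ be vectors of Euclidean norm at most $1$, and let $V$ be the matrix with these columns. For $x_0\in[-1,1]^n$, define
\[
C(\V,x_0)=\min\big\{\norm{\cov(Vx)} : x\in\{\pm1\}^n \text{ is random and } \E[x]=x_0\big\},
\]
where $\norm{\cdot}$ is the operator norm. This paper concerns the unbiased case $x_0=0$. In a randomized experiment, this is the case in which each unit is equally likely to receive either treatment.

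Dadush, Garg, Lovett, and Nikolov \cite{DGLN19} related Banaszczyk's theorem \cite{Ban98} to sampling signings for which $Vx$ is subgaussian. The Gram--Schmidt Walk of Bansal, Dadush, Garg, and Lovett \cite{BDGL18} samples such signings in polynomial time. Harshaw, S\"avje, Spielman, and Zhang \cite{HSSZ24} proved that its output satisfies $\norm{\cov(Vx)}\le1$, and used it to design experiments. In particular, $C(\V,x_0)\le 1$ for every input.

Zhang \cite{Zha22} asked whether one can approach the optimum of a given input. He proved that distinguishing $C(\V,0)=0$ from $C(\V,0)>c$ is NP-hard for some small constant $c>0$, and obtained related gaps for certain $x_0\ne0$. Rao and Zhang \cite{RZ25} present constant gaps of the same kind, together with an algorithm for unequal marginals. These results leave open how far below $1$ an efficient algorithm can go when the optimum is $0$. Our first theorem replaces the small constant by $1-O(1/\log n)$.

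\begin{theorem}\label{thm:hard}
There is a constant $C_1>0$ for which the following problem is NP-hard: given a list $\V$ of $n$ rational vectors of Euclidean norm $1$, distinguish $C(\V,0)=0$ from $C(\V,0)>1-C_1/\log n$.
\end{theorem}

Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time sampler achieves $1-2C_1/\log n$ on all inputs with optimum $0$. Indeed, polynomially many samples and their negations would, with high probability, certify that $C(\V,0)\le1-C_1/\log n$.

Our second theorem shows that the term $1/\log n$ has the right order.

\begin{theorem}\label{thm:alg}
There is a constant $c_2>0$ such that the following hold for lists $\V$ of $n\ge2$ vectors of Euclidean norm at most $1$.
\begin{enumerate}
\item[(a)] For rational input, a deterministic polynomial-time algorithm distinguishes $C(\V,0)\le c_2$ from $C(\V,0)>1-c_2/\log n$.
\item[(b)] If $C(\V,0)\le c_2$, a randomized algorithm samples $x\in\{\pm1\}^n$ with $\E[x]=0$ and $\norm{\cov(Vx)}\le1-c_2/\log n$. It runs in polynomial time in the real-arithmetic model of Section \ref{sec:notation}.
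\end{enumerate}
\end{theorem}

Thus, unless $\mathrm{P}=\mathrm{NP}$, the gap in Theorem \ref{thm:hard} can be improved only in the value of $C_1$. We have not optimized $C_1$ and $c_2$, and they are far apart. Neither theorem addresses $x_0\neq0$.

\paragraph*{Proof ideas.}
The reduction in \cite{Zha22}, like the earlier ones in \cite{CNN11,SZ22}, starts from Set-Splitting. We keep its use of the trace to bound the operator norm, but start from Label Cover. We build a subspace that either contains a sign vector or meets the cube only in points of mean square $O(1/\log n)$. Encoding Label Cover in a subspace is an idea we take from Bri\"et, Regev, and Saket \cite{BRS17}; for related quadratic problems, polylogarithmic gaps under quasi-polynomial reductions appear in \cite{ABHKS05,VVYZ07}. We then repeat each coordinate many times, so that bounded covariance forces the block averages to lie very near the subspace.

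For Theorem \ref{thm:alg}, the basic semidefinite relaxation is too weak: it has value $0$ on three copies of a unit vector, whose optimum is $1$. We add a constraint for each of at most $n$ odd clusters of nearly parallel vectors. These constraints are gap inequalities in the sense of Laurent and Poljak \cite{LP96}. We then shrink a Gaussian sample into the cube, as in \cite{NRT99,CW04}. The main work is a stability argument. Roughly, if three variants of the Gram--Schmidt Walk all fail to gain $\eps$ over the bound $1$, then the cluster sums of a well-balanced fractional point lie, on average, within $O(\sqrt\eps)$ of even integers. The Gaussian point violates this when $\eps\ll1/\log n$.

Hollom and Sorkin \cite{HS25} earlier used parity and clustering near an orthonormal basis to prove stability of the bound $\min_x\norm{Vx}^2\le d$, with a gain that depends on $d$. We need to handle arbitrary weights on the directions, with constants independent of $d$.

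\paragraph*{Organization of the rest of the paper.}
Section \ref{sec:prelim} collects notation, two known theorems, and a basic identity for walks. Sections \ref{sec:hard} and \ref{sec:alg} prove Theorems \ref{thm:hard} and \ref{thm:alg}, and can be read independently.

\section{Preliminaries and Notations}\label{sec:prelim}

\subsection{Matrices and Vectors}\label{sec:notation}

We write $x(i)$ for an entry of a vector, $\norm{x}$ for its Euclidean norm, and $\mathbf 1_i$ for the $i$th standard basis vector. For matrices, $\norm{\cdot}_F$ is the Frobenius norm, $\preceq$ is the semidefinite order, and $I$ is the identity. Logarithms are natural, $[k]=\{1,\ldots,k\}$, and $O(\cdot)$ hides absolute constants. The \emph{real-arithmetic model} allows exact arithmetic, exact eigendecompositions, and uniform and Gaussian random numbers. Only Theorem \ref{thm:alg}(b) depends on this model.

\subsection{Label Cover and Hitting Sets}

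A Label Cover instance consists of a bipartite multigraph $(U,U',E)$ without isolated vertices, an alphabet $\Sigma$, a set $\Sigma_u\subseteq\Sigma$ for each $u\in U$, and a map $\pi_e:\Sigma_u\to\Sigma$ for each edge $e=(u,u')$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $u'$. The \emph{value} is the largest fraction of edges satisfied by a labeling.

\begin{theorem}[{\cite[Corollary 1.4]{DS14}, building on \cite{MR10}}]\label{thm:lc}
For every constant $c>0$, given a Label Cover instance with $\abs E,\abs\Sigma\le m$, it is NP-hard to distinguish value $1$ from value at most $(\log m)^{-c}$.
\end{theorem}

The conventions of \cite{DS14} also permit edge weights and partial maps. One removes these by using parallel edges and by deleting labels on which an incident map is undefined.

\begin{theorem}[\cite{LLSZ97}]\label{thm:hit}
Given a finite set $\Omega$, an integer $k$, and $\gamma\in(0,1)$, one can deterministically construct, in time polynomial in $k\abs\Omega/\gamma$, a subset of $\Omega^k$ that meets every product set $A_1\times\cdots\times A_k\subseteq\Omega^k$ of density at least $\gamma$.
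\end{theorem}

\subsection{Walks}\label{sec:walks}

We use the phase structure of \cite{BDGL18,HSSZ24}. A \emph{walk} in a polytope $\mathcal P\subseteq[-1,1]^n$ is a martingale $x_{t+1}=x_t+\delta_tu_t$. A coordinate is \emph{alive} while it lies in $(-1,1)$, and \emph{dead} afterwards. A direction is \emph{admissible} if it keeps every tight constraint tight.

The steps are grouped into \emph{phases}. A phase chooses an alive coordinate $p$, its \emph{pivot}, and lasts until $p$ dies. The direction $u_t$ is admissible, is determined by the past, and has $u_t(p)=1$. The next point is one of the two ends of the segment $\mathcal P\cap(x_t+\R u_t)$, chosen so that $\delta_t$ has conditional mean $0$. Each step makes a new constraint tight.

Let $\pi_t=x_t(p)$ be the position of the pivot. Given the past at time $t$, the expected sum of $\delta_s^2$ over the rest of the phase is $1-\pi_t^2$. For numbers $\beta_t\ge0$ determined by the past, put $\partial\beta_t=\beta_t$ at the first step of a phase and $\partial\beta_t=\beta_t-\beta_{t-1}$ at other steps. Exchanging the order of summation gives
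\begin{equation}\label{eq:walk}
\E\sum_t\delta_t^2\beta_t=\E\sum_t(1-\pi_t^2)\,\partial\beta_t .
\end{equation}
Applying this to the running maximum within each phase gives
\begin{equation}\label{eq:max}
\E\sum_t\delta_t^2\beta_t\le\E\sum_{\text{phases}}\ \max_{t\text{ in the phase}}\beta_t .
\end{equation}
Both statements hold conditionally from any stopping time on, if the current step is treated as the first of its phase.

\section{Proof of Theorem \ref{thm:hard}}\label{sec:hard}

Take an instance from Theorem \ref{thm:lc} with $c=5$ and $m$ large. We first construct a subspace $L$, and then the vectors.

Identify $\Sigma$ with a subset of $\F_2^r$, where $m\le2^r\le2m$. Let $k$ be the smallest power of two with $2^k\ge4m^2$, so $k=\Theta(\log m)$. Let $\mathcal H$ be a pairwise independent family of at most $4m^2$ maps $\F_2^r\to[k]$, such as the truncated affine maps of the field of order $2^r$.

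Introduce a real variable $a_u(\ell)$ for each $u\in U$ and $\ell\in\Sigma_u$. For each edge $e=(u,u')$ and each $\chi\in\F_2^r$, define the \emph{value form}
\[
\sum_{\ell\in\Sigma_u}(-1)^{\chi\cdot\ell}a_u(\ell).
\]
For an endpoint $w$ of $e$, let $\pi_{e,w}$ be the identity if $w=u$, and $\pi_e$ if $w=u'$. For each vertex $w$, let $\Omega_w$ be the set of triples $\omega=(e,\chi,s)$, where $e=(u,u')$ is incident to $w$, $\chi\in\F_2^r$, and $s\in\{\pm1\}$. Note that $\abs{\Omega_w}\le2^k$. For $h\in\mathcal H$ and $b\in[k]$, put
\[
X_{w,h,b}(\omega)=s\sum_{\ell\in\Sigma_u:\ h(\pi_{e,w}(\ell))=b}(-1)^{\chi\cdot\ell}a_u(\ell).
\]
Let $T_w\subseteq\Omega_w^k$ be the set given by Theorem \ref{thm:hit} with $\gamma=2^{-3k}$. For every $w$, every $h$, and every $(\omega_1,\ldots,\omega_k)\in T_w$, define the \emph{test form}
\[
\sum_{b=1}^kX_{w,h,b}(\omega_b).
\]
List each test form once. List all value forms equally often, so that the test forms make up at most a $1/k$ fraction of the list. We can take the length $N$ of the list to be polynomial in $m$. Let $L\subseteq\R^N$ be the image of the linear map that sends $a$ to the listed values.

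\begin{claim}\label{clm:yes}
If the instance has value $1$, then $L$ contains a vector in $\{\pm1\}^N$.
\end{claim}

\begin{proof}
Let $(\ell_w)$ satisfy every edge, and let $a_u$ be the indicator of $\ell_u$. Every value form is $\pm1$. For every $\omega$, the number $X_{w,h,b}(\omega)$ is $\pm1$ if $b=h(\ell_w)$ and is $0$ otherwise. So every test form is $\pm1$.
\end{proof}

\begin{claim}\label{clm:bucket}
If every test form is at most $1$, then $\sum_b\big(\E_\omega X_{w,h,b}(\omega)^2\big)^{1/2}\le17$ for all $w$ and $h$, where $\omega$ is uniform in $\Omega_w$.
\end{claim}

\begin{proof}
Write $X_b=X_{w,h,b}$. For $j\in[k]$, let $q_b(j)$ be the largest $q$ with $\Pr(X_b\ge q)\ge2^{-j}$. Since $X_b$ is symmetric, $q_b(j)\ge0$. Since $\abs{\Omega_w}\le2^k$, we have $q_b(k)=\max X_b$.

Split $[k]$ into $j$ groups of size at most $\lceil k/j\rceil\le2k/j$. Fix a group. Require $X_b(\omega_b)\ge q_b(j)$ for $b$ in the group, and $X_b(\omega_b)\ge0$ for the other $b$. This defines a product set of density at least $2^{-3k}$, which must meet $T_w$. So the sum of $q_b(j)$ over the group is at most $1$. Hence $\sum_bq_b(j)\le j$.

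The positive part of $X_b$ is at most $q_b(1)+\sum_{j=2}^kq_b(j)\,\mathbf 1[X_b>q_b(j-1)]$, and the event in the $j$th term has probability below $2^{-(j-1)}$. Symmetry and the triangle inequality give
\[
\sum_b(\E X_b^2)^{1/2}\le\sqrt2\sum_{j\ge1}j\,2^{-(j-1)/2}\le17.\qedhere
\]
\end{proof}

\begin{claim}\label{clm:no}
If the instance has value at most $(\log m)^{-5}$, then $\norm y^2\le O(N/k)\,\norm y_\infty^2$ for all $y\in L$.
\end{claim}

\begin{proof}
Suppose that all forms have absolute value at most $1$ at $a$. The mean square of the value forms of an edge $(u,u')$ is $\norm{a_u}^2$. Thus $\norm{a_u}\le1$, and it suffices to show that $\E_e\norm{a_u}^2=O(1/k)$ for a uniform edge $e=(u,u')$.

Define the \emph{energy} of a label $\ell'$ at a vertex $w$ as
\[
\E_{e\ni w}\sum_{\ell:\ \pi_{e,w}(\ell)=\ell'}a_u(\ell)^2 .
\]
The total energy at $w$ is at most $1$, and $\E_\omega X_{w,h,b}^2$ is the total energy of $h^{-1}(b)$. Call a label \emph{heavy} at $w$ if its energy exceeds $k^{-2}$, and \emph{light} otherwise. Each vertex has at most $k^2$ heavy labels.

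Let $z$ be the total light energy at $w$. We show that $z=O(1/k)$, and may assume $z\ge1/k$. For random $h\in\mathcal H$, let $Z_b$ be the light energy in $h^{-1}(b)$. Pairwise independence gives
\[
\E Z_b=z/k,\qquad \E Z_b^2\le(z/k)^2+z/k^3\le2(z/k)^2 .
\]
By H\"older's inequality, $\E\sqrt{Z_b}\ge(\E Z_b)^{3/2}/(\E Z_b^2)^{1/2}\ge\sqrt{z/(2k)}$. Claim \ref{clm:bucket} now gives $\sqrt{kz/2}\le17$, as required.

Consider $\E_e\sum_\ell a_u(\ell)^2$. The terms in which $\ell$ is light at $u$ or $\pi_e(\ell)$ is light at $u'$ contribute $O(1/k)$. The other terms contribute at most the fraction of edges that can be satisfied by two heavy labels. Giving each vertex a random heavy label, when it has one, satisfies such an edge with probability at least $k^{-4}$. So this fraction is at most $k^4(\log m)^{-5}=O(1/k)$.
\end{proof}

We now construct the vectors. Let $n=2N^2$. For $y\in\R^N$, let $\hat y\in\R^n$ repeat each entry of $y$ exactly $2N$ times. Let $\Pi$ be the orthogonal projection onto $\{\hat y:y\in L\}$, and let $V_0=I-\Pi$. This rational matrix is computable in polynomial time, and its columns have norm at most $1$.

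Columns in the same block of $2N$ have the same norm. Pair them up within each block. For each pair, add new coordinates on which one column equals a rational vector $t$, its partner equals $-t$, and all other columns vanish. Choose $t$ so that both columns get norm $1$. This takes polynomial time, since $i/j=ij/j^2$ and the binary expansion writes the integer $ij$ as a sum of $O(\log(2ij))$ squares. Let $V$ be the resulting matrix, and $\V$ its list of columns.

Suppose the instance has value $1$. Take $y$ from Claim \ref{clm:yes}. Then $V\hat y=0$, so a uniform choice between $\hat y$ and $-\hat y$ shows that $C(\V,0)=0$.

Suppose the instance has value at most $(\log m)^{-5}$. Let $x$ be a random signing with $\E[x]=0$ and $\norm{\cov(Vx)}\le1$. The matrix $\cov(V_0x)$ is a principal submatrix of $\cov(Vx)$. Write the vector of block averages of $x$ as $y+y'$, with $y\in L$ and $y'\perp L$. Then $\Pi x=\hat y$. Also, $\widehat{y'}$ is the projection of $V_0x$ onto a fixed subspace of dimension at most $N$, so $2N\,\E\norm{y'}^2\le N$. Since $\norm y_\infty\le1+\norm{y'}$, we get $\E\norm y_\infty^2\le3$. By Claim \ref{clm:no},
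\[
\norm{\cov(Vx)}\ge\frac1n\tr\cov(V_0x)=\frac{n-2N\,\E\norm y^2}{n}\ge1-O(1/k).
\]
As $\log n=O(k)$, Theorem \ref{thm:hard} follows from Theorem \ref{thm:lc}.

\section{Proof of Theorem \ref{thm:alg}}\label{sec:alg}

Call two vectors $v,v'$ \emph{close} if $\norm{v-v'}\le1/20$ or $\norm{v+v'}\le1/20$. Fix a maximal matching on $[n]$ in which matched indices have close vectors. A matched pair $\{i,j\}$ has a \emph{merged vector} $v_i\pm v_j$ of norm at most $1/20$. A sign for the merged vector determines signs for $i$ and $j$.

A \emph{center} is an unmatched index $k$ with $\norm{v_k}\ge1/2$. Its \emph{cluster} $\Gamma_k$ consists of $k$ and of both members of every matched pair that has a member close to $v_k$. Let $s_k\in\{0,\pm1\}^n$ have support $\Gamma_k$, with signs such that $\norm{s_k(j)v_j-v_k}\le1/10$ for $j\in\Gamma_k$. Consider the program
\begin{equation}\label{eq:sdp}
\text{minimize }\norm{VXV^\top}\quad\text{subject to}\quad X\succeq0,\quad X(i,i)\le2\ \ \forall i,\quad s_k^\top Xs_k\ge1\ \ \forall\text{ centers }k.
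\end{equation}
Clusters have odd size, so $\E[xx^\top]$ is feasible for every random signing $x$. The optimum of \eqref{eq:sdp} is therefore at most $C(\V,0)$.

Let $c_0>0$ be a small rational constant. No constant hidden in $O(\cdot)$ will depend on it. Put
\[
\zeta=\frac1{2\sqrt{\log(8n)}},\qquad\eps=c_0\zeta^2,\qquad\eta=\sqrt{2\eps}.
\]
We take $c_0$ small enough that $\sqrt\eta\le1/40$.

\begin{claim}\label{clm:main}
If $c_0$ is small enough, there is a polynomial-time real-arithmetic procedure with the following property. Given a feasible $X$ with $\norm{VXV^\top}\le c_0$ and a matrix $R\in\R^{d\times d}$ with $\norm R_F=1$, it finds, with probability at least $\eps^2/4$, a signing $x$ with $\norm{RVx}^2\le1-\eps/2$.
\end{claim}

Fix $X$ and $R$, and call $\norm{RVx}^2$ the \emph{cost} of $x$. The procedure runs up to three walks, each ending in a signing, and returns the signing of least cost. Call a walk \emph{cheap} if its expected final cost, given the earlier walks, is below $1-\eps$. By Markov's inequality, a cheap walk reaches cost at most $1-\eps/2$ with probability at least $\eps/2$.

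\subsection{Least-Cost Walks and Triangular Families}

In a \emph{least-cost walk}, $u_t$ minimizes $\norm{RVu}$ over the admissible directions with $u(p)=1$. The number $c_t=\norm{RVu_t}^2$ is nondecreasing within a phase. Let $r_p^2$ be its last value in the phase with pivot $p$. By \eqref{eq:walk} and the orthogonality of martingale increments,
\begin{equation}\label{eq:cost}
\E\norm{RVx_{\rm end}}^2=\E\norm{RVx_0}^2+\E\sum_pr_p^2-\E\sum_t\pi_t^2\,\partial c_t .
\end{equation}

A \emph{triangular family} is a sequence of pairs $(b_i,r_i)$ with $b_i\in\R^d$, $\norm{b_i}\le1$, and
\[
0<r_i\le\dist\big(Rb_i,\ \spn\{Rb_j:j>i\}\big).
\]
Its \emph{defect} is $1-\sum_ir_i^2$. When we form such a family from a walk, we omit the pairs with $r_i=0$.

\begin{claim}\label{clm:tri}
A triangular family satisfies $\sum_ir_i^2/\norm{b_i}^2\le1$. If its defect is $\eps'$, there are orthonormal systems $(e_i)$ and $(q_i)$ with
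\[
\Big\lVert R-\sum_ir_iq_ie_i^\top\Big\rVert_F^2\le\eps'\qquad\text{and}\qquad\sum_ir_i^2\norm{b_i-e_i}^2\le\eps'.
\]
\end{claim}

\begin{proof}
Obtain $(e_i)$ from $(b_i)$, and $(q_i)$ from $(Rb_i)$, by Gram--Schmidt orthonormalization from last to first. Put $t_i=\ip{b_i}{e_i}\in(0,\norm{b_i}]$ and $m_i=q_i^\top Re_i$. Then $t_im_i=\ip{q_i}{Rb_i}\ge r_i$. The matrices $q_ie_i^\top$ are orthonormal, so $\sum_im_i^2\le1$. This proves the first statement.

The squared Frobenius norm in the claim is $1-2\sum r_im_i+\sum r_i^2\le\eps'$. Finally, $\norm{b_i-e_i}^2\le2-2t_i\le t_i^{-2}-1$, so $r_i^2\norm{b_i-e_i}^2\le m_i^2-r_i^2$.
\end{proof}

\subsection{The First Walk}

Run the least-cost walk in the cube, from $0$, on the list of unmatched vectors and merged vectors. The vectors of its pivots, with the numbers $r_p$, form a triangular family, because later pivots are alive throughout each earlier phase.

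If this walk is not cheap, then \eqref{eq:cost} bounds the expected defect by $\eps$. In that case the defect is at most $\eta^2=2\eps$ with probability at least $1/2$. The procedure continues only if the defect is at most $\eta^2$, and we fix such an outcome.

Take $(e_k)$ and $(q_k)$ from Claim \ref{clm:tri}. Let $K$ be the set of pivots $k$ whose vector is within $\sqrt\eta$ of $e_k$. These vectors have norm at least $39/40$, so every $k\in K$ is a center. From now on, we consider only these centers and their clusters. Put $\mu_k=r_k^2$ and $\mu(A)=\sum_{k\in A}\mu_k$. By Claim \ref{clm:tri}, the pivots not in $K$ have $\sum r_k^2\le\eta$. Hence
\begin{equation}\label{eq:F}
1-2\eta\le\mu(K)\le1,\qquad \norm F_F\le2\sqrt\eta,\quad\text{where } F=R-\sum_{k\in K}r_kq_ke_k^\top .
\end{equation}

For $j\in\Gamma_k$ we have $\norm{s_k(j)v_j-e_k}\le1/8$, so the clusters are disjoint. By negating vectors, together with the matching rows and columns of $X$, we may assume that $s_k$ is the indicator of $\Gamma_k$ for all $k\in K$.

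Call an index \emph{outside} if it lies in no cluster. An outside vector is not close to any $v_k$ with $k\in K$. This follows from maximality if it is unmatched, and from the definition of $\Gamma_k$ if it is matched. It is therefore at distance at least $1/40$ from each $\pm e_k$. With $a=1/32000$, we obtain
\begin{equation}\label{eq:far}
\abs{\ip b{e_k}}\le1-10a\qquad\text{for all $k\in K$ and every outside or merged vector $b$.}
\end{equation}

\begin{claim}\label{clm:err}
Let $h_k=Rv_k-r_kq_k$. If vectors $(f_k)_{k\in K}$ satisfy $\sum_kf_kf_k^\top\preceq I$, then
\[
\sum_kr_k\abs{\ip{f_k}{h_k}}\le2\eta\qquad\text{and}\qquad\sum_k\ip{f_k}{h_k}^2\le4\eta .
\]
\end{claim}

\begin{proof}
We have $\abs{\ip{f_k}{h_k}}\le\norm{Re_k-r_kq_k}+\norm{R^\top f_k}\,\norm{v_k-e_k}$ and $\sum_k\norm{R^\top f_k}^2\le1$. By Claim \ref{clm:tri}, both $\sum_k\norm{Re_k-r_kq_k}^2$ and $\sum_kr_k^2\norm{v_k-e_k}^2$ are at most $\eta^2$. The first bound follows by Cauchy--Schwarz. Since $\norm{v_k-e_k}^2\le\eta$, the second sum is at most $2\eta^2+2\eta$.
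\end{proof}

\subsection{The Second Walk}

Draw a centered Gaussian vector with covariance $\zeta^2X$. Let $y$ be this vector if it lies in $[-1,1]^n$, and let $y=0$ otherwise.

\begin{claim}\label{clm:gauss}
$\E\norm{RVy}^2\le\eps$, and $\E\dist(s_k^\top y,2\Z)\ge\zeta/20$ for every $k\in K$.
\end{claim}

\begin{proof}
The first expectation is at most $\zeta^2\tr(RVXV^\top R^\top)\le c_0\zeta^2$. The Gaussian vector leaves the cube with probability at most $2n\exp(-1/(4\zeta^2))=1/4$. Its inner product with $s_k$ has standard deviation at least $\zeta$. By unimodality, the density of this inner product modulo $2$ is at most $1/2+1/(\zeta\sqrt{2\pi})$. So it lies within $\zeta/10$ of $2\Z$ with probability at most $1/4$.
\end{proof}

For $k\in K$, define $\sigma_k(x)=s_k^\top x-i_k$, where $i_k$ is an even integer nearest to $s_k^\top y$. The second walk is the least-cost walk on $\V$, from $y$, in the polytope
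\[
\mathcal P=\{x\in[-1,1]^n:\abs{\sigma_k(x)}\le1\text{ for all }k\in K\}.
\]
We count the choice of $y$ as part of this walk.

Each step has an \emph{elementary direction}. Call a step \emph{paired} if its pivot $p$ lies in a cluster with another alive member $p'$. Its elementary direction is then $\mathbf 1_p-\mathbf 1_{p'}$, whose image under $V$ has norm at most $1/5$. Call the other steps \emph{single}, and give them the elementary direction $\mathbf 1_p$. Within a phase, the paired steps come first.

At a single step with $p\in\Gamma_k$, the other members of $\Gamma_k$ are dead and even in number. So $\sigma_k(x_t)-\pi_t$ is an even integer, and
\begin{equation}\label{eq:single}
\sigma_k(x_t)=\pi_t\in(-1,1).
\end{equation}
Elementary directions are therefore always admissible, and the walk ends in a signing.

The elementary direction of a later phase is also admissible at an earlier step, and it vanishes at the earlier pivot. Thus, \emph{for any choice of one step $t$ in each phase, the images under $V$ of the elementary directions, with the numbers $\sqrt{c_t}$, form a triangular family.}

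Choose the last step of each phase. Denote this family by $(b_p^*,r_p^*)$, its defect by $\eps^*$, and its systems from Claim \ref{clm:tri} by $(e_p^*)$ and $(q_p^*)$. Let $\mu^*(A)=\sum_{p\in A}(r_p^*)^2$. Define
\[
B=\{\text{outside pivots }p:\ \norm{v_p-e_p^*}\le1/4\}.
\]
Let $\Lambda_k$ be the sum of $\partial c_t$ over the single steps with pivot in $\Gamma_k$.

\begin{claim}\label{clm:match}
For every outcome, $\mu(\{k\in K:\Lambda_k<\mu_k/2\})=O\big(\eta+\sqrt{\eps^*}+\mu^*(B)\big)$.
\end{claim}

\begin{proof}
Let $A$ be the set of pivots whose phase has a paired step with $c_t\ge(r_p^*)^2/4$. Choose such a step in these phases, and the last step in the others. Claim \ref{clm:tri} gives
\[
1-\eps^*-\mu^*(A)+\tfrac{25}4\mu^*(A)\le1,
\]
so $\mu^*(A)\le\eps^*$. The pivots with $\norm{b_p^*-e_p^*}>1/4$ have $\mu^*$-weight at most $16\eps^*$. Discard these pivots, along with $A$ and $B$, and call the rest \emph{good}. The good pivots have $\mu^*$-weight at least $1-18\eps^*-\mu^*(B)$.

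A good pivot $p$ lies in some cluster $\Gamma_{k(p)}$, and its last step is single. The whole cluster is dead after that step, so $p\mapsto k(p)$ is injective. Moreover, $\norm{e_p^*-e_{k(p)}}\le3/8$, and hence $\ip{e_p^*}{e_{k(p)}}\ge0.9$.

We compare the two families by the Hoffman--Wielandt argument. Let $k$ range over the whole first family. The numbers $\omega_{kp}=\frac12\big(\ip{e_k}{e_p^*}^2+\ip{q_k}{q_p^*}^2\big)$ have row and column sums at most $1$. Expanding the Frobenius norm and using Claim \ref{clm:tri}, we get
\[
\sum_{k,p}\omega_{kp}(r_k-r_p^*)^2\le\Big\lVert\sum_kr_kq_ke_k^\top-\sum_pr_p^*q_p^*(e_p^*)^\top\Big\rVert_F^2\le(\eta+\sqrt{\eps^*})^2 .
\]
Therefore $\sum_{p\text{ good}}(r_{k(p)}-r_p^*)^2=O(\eta^2+\eps^*)$.

By Cauchy--Schwarz, $\sum_{p\text{ good}}\mu_{k(p)}$ differs from the $\mu^*$-weight of the good pivots by $O(\eta+\sqrt{\eps^*})$. So the centers with no good pivot have $\mu$-weight $O(\eta+\sqrt{\eps^*}+\mu^*(B))$. The centers $k=k(p)$ with $(r_p^*)^2<\frac23\mu_k$ satisfy $(r_k-r_p^*)^2\ge\mu_k/30$, so their weight is $O(\eta^2+\eps^*)$. For each remaining center, $\Lambda_k\ge\frac34(r_p^*)^2\ge\mu_k/2$, because $p\notin A$.
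\end{proof}

\subsection{The Third Walk}

Fix the outcomes of the first two walks. We construct a walk that is cheap unless $\mu^*(B)$ is small. The other vectors drive this walk, and the centers move to cancel their motion. This pushes the centers away from $0$, which makes them cheaper to round at the end.

Let $(b_j)_{j\in J}$ list the outside vectors and the merged vectors of the pairs inside clusters. Then $B\subseteq J$, and a signing of $K\cup J$ determines a signing of $\V$. Define absolute constants
\[
\alpha=a^4/4,\qquad\lambda=\sqrt{\alpha/8},\qquad\kappa=\sqrt{1+2\lambda^2}=\sqrt{1+\alpha/4}.
\]
The walk starts at $0\in\R^{K\cup J}$ and has three stages. The first two have \emph{driving} coordinates, each with a lifted vector $\bar b_j\in\R^{3d}$ of norm at most $1$.
\begin{enumerate}
\item The driving coordinates are those of $B$. They are confined to $[-\lambda,\lambda]$ and, in this stage only, count as dead at $\pm\lambda$. Their lifts are $\bar b_j=\frac1{\sqrt2}\big(0,\ b_j,\ 4(b_j-e_j^*)\big)$.
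\item The driving coordinates are those of $J$, confined to $[-1,1]$. Their lifts are $\bar b_j=(b_j,0,0)$.
\item The centers that are still alive are rounded by the least-cost walk in the cube.
\end{enumerate}

Stages 1 and 2 each run until their driving coordinates are dead, and only driving coordinates serve as pivots. Let $S_t$ be the span of the lifts of the alive driving coordinates other than the pivot $p$. As in the Gram--Schmidt Walk, let $\bar w_t$ be the component of $\bar b_p$ orthogonal to $S_t$. Write $\bar w_t=\sum_j\bar u(j)\bar b_j$, where $\bar u(p)=1$ and $\bar u$ is supported on the alive driving coordinates.

On $J$, the direction $u_t$ is $\lambda\bar u$ in Stage 1 and $\bar u$ in Stage 2. In Stage 1 we put $\pi_t=x_t(p)/\lambda$, so that \eqref{eq:walk} and \eqref{eq:max} remain valid. In both stages,
\[
w_t:=\sum_{j\in J}u_t(j)b_j=T\bar w_t,\qquad\text{where }T=\big(I\ \ \sqrt2\lambda I\ \ 0\big)\text{ and }TT^\top=\kappa^2I .
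\]
On $K$, the direction $u_t$ is supported on the alive centers, and is chosen to minimize
\begin{equation}\label{eq:Phi}
\Phi_t=\sum_{k\in K}\mu_k\big(\ip{w_t}{e_k}+u_t(k)\big)^2+\Big\lVert\sum_{k\in K}u_t(k)h_k\Big\rVert^2 .
\end{equation}
A step ends when a driving coordinate or a center dies.

Unless stated otherwise, sums over time below cover Stages 1 and 2. Let $H_t$ be the orthogonal complement of $S_t$ within the span of the lifts that were alive at the start of the phase. Then $\bar w_t$ is the projection of $\bar b_p$ onto $H_t$. The spaces $H_t$ grow within a phase, and those of different phases are orthogonal, also across the two stages. So \eqref{eq:max} gives, for any vector $g$ determined at time $t$,
\begin{equation}\label{eq:budget}
\E\Big[\sum_{s\ge t}\delta_s^2\ip g{\bar w_s}^2\ \Big|\ \text{past at time }t\Big]\le\norm g^2 .
\end{equation}
The same holds for $w_s$ in place of $\bar w_s$, with bound $\kappa^2\norm g^2$.

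Let $Y_k$ be the expected square of coordinate $k$ at the end of Stage 2. Define
\[
Y=\sum_{k\in K}\mu_kY_k,\qquad P=\E\sum_t\delta_t^2\sum_{k\in K\text{ dead at }t}\mu_k\ip{w_t}{e_k}^2,\qquad\Delta=\E\sum_t\delta_t^2\Phi_t-P\ \ge0 .
\]
Here $Y$ will be the saving in Stage 3, $P$ measures the motion that dead centers cannot cancel, and $\Delta$ is the remaining error.

\begin{claim}\label{clm:track}
$\sqrt{P+\Delta}\le\sqrt P+2\kappa\sqrt\eta$.
\end{claim}

\begin{proof}
Put $m_k=(r_ke_k,h_k)\in\R^{2d}$ and $Dw=\big(\sum_{k\in K}r_k\ip w{e_k}e_k,\ 0\big)$. Then $\Phi_t$ is the squared distance from $Dw_t$ to the span of the $m_k$ with $k$ alive.

Order $K$ by time of death, with survivors last and ties broken by index. Let $\ell_kf_k$, with $\ell_k>0$ and $\norm{f_k}=1$, be the component of $m_k$ orthogonal to the later vectors. If $k$ dies, then $f_k$ is determined at its time of death. Let $\Pi$ project onto the orthogonal complement of all the $m_k$. Then
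\begin{equation}\label{eq:Phi2}
\Phi_t=\norm{\Pi Dw_t}^2+\sum_{k\text{ dead at }t}\ip{D^\top f_k}{w_t}^2 .
\end{equation}

Every $m_i$ with $i\ne k$ is orthogonal to $(e_k,0)$, so $\ip{f_k}{(e_k,0)}=r_k/\ell_k$. Hence $\ell_k\ge r_k$ and $\ip{D^\top f_k}{e_k}=r_k^2/\ell_k$. Also, $\ell_k=\ip{f_k}{m_k}\le r_k+\abs{\ip{f_k'}{h_k}}$, where $f_k'$ is the second block of $f_k$. Since $\norm{\Pi D}_F^2+\sum_k\norm{D^\top f_k}^2=\sum_kr_k^2$, Claim \ref{clm:err} gives
\[
\norm{\Pi D}_F^2+\sum_k\norm{D^\top f_k-r_ke_k}^2=2\sum_kr_k^2\Big(1-\frac{r_k}{\ell_k}\Big)\le2\sum_kr_k(\ell_k-r_k)\le4\eta .
\]

In \eqref{eq:Phi2}, split $D^\top f_k$ into $r_ke_k$ and the remainder. The terms $r_ke_k$ alone would contribute $P$ to $\E\sum_t\delta_t^2\Phi_t$. The remainders and the term $\Pi Dw_t$ alone would contribute at most $4\kappa^2\eta$, by \eqref{eq:budget} applied at the times of death and at time $0$. The triangle inequality in $L^2$ finishes the proof.
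\end{proof}

The next claim is where we use that no $b_j$ is nearly parallel to a center.

\begin{claim}\label{clm:scalar}
$P\le(1-\alpha/4)Y+\Delta$. Moreover, $N=\sum_t\delta_tw_t$ satisfies $\sum_k\mu_k\E\ip N{e_k}^2\le2Y+2\Delta+P$.
\end{claim}

\begin{proof}
Fix $k\in K$ and the unit vector $g=T^\top e_k/\kappa$. Consider the martingale $\psi_t=\sum_{s<t}\delta_s\ip g{\bar w_s}$, whose final value is $\ip N{e_k}/\kappa$. Let $\theta_t\le1$ be the left side of \eqref{eq:budget}. Let $\tau$ be the time at which $k$ dies or Stage 2 ends, whichever comes first. Put
\[
\xi=x_\tau(k)+\kappa\psi_\tau=\sum_{t<\tau}\delta_t\big(\ip{w_t}{e_k}+u_t(k)\big).
\]
All of these depend on $k$. From the definitions,
\begin{equation}\label{eq:defs}
P=\kappa^2\sum_k\mu_k\E\theta_\tau,\qquad\sum_k\mu_k\E\xi^2\le\Delta,\qquad\kappa^2\E\psi_\tau^2\le2Y_k+2\E\xi^2 .
\end{equation}
Since $\E\ip N{e_k}^2=\kappa^2(\E\psi_\tau^2+\E\theta_\tau)$, the second statement follows.

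For the first statement, let $\beta_t$ be the squared norm of the projection of $g$ onto $H_t$. Let $\gamma_t$ be the sum of the last values of $\beta$ in the phases before the current one. Then $\gamma_t+\beta_t$ is nondecreasing and at most $1$, and $\ip g{\bar w_t}^2\le\beta_t$.

As $\bar w_t$ is a projection of $\bar b_p$, it lies within $1/2$ of $\bar b_p/2$. By \eqref{eq:far}, $\abs{\ip g{\bar b_p}}\le1-10a$, and so $\abs{\ip g{\bar w_t}}\le1-5a$. Now \eqref{eq:walk} and \eqref{eq:max} give, respectively,
\begin{equation}\label{eq:rem}
\theta_t\le1-\gamma_t-\pi_t^2\beta_t\qquad\text{and}\qquad\theta_t\le(1-5a)^2+1-\beta_t .
\end{equation}
Suppose the phase of step $t$ starts at time $t_0$, and read $\bar w_{t_0-1}$ as $0$. The differences $\bar w_s-\bar w_{s-1}$ for $t_0\le s\le t$ are the projections of $\bar b_p$ onto mutually orthogonal subspaces of $H_t$. Summation by parts and Cauchy--Schwarz give
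\begin{equation}\label{eq:move}
\abs{\psi_t-\psi_{t_0}}=\Big\lvert\sum_{s=t_0}^{t-1}\ip g{\bar w_s-\bar w_{s-1}}(\pi_t-\pi_s)\Big\rvert\le\sqrt{\beta_t}\,(1+\abs{\pi_t}).
\end{equation}
In the same way, a whole phase changes $\psi$ by at most twice the square root of its last $\beta$.

Let $\mathcal E$ be the event that $\theta_\tau>1-\alpha$ and $\abs{\psi_\tau}\ge1-a$. On $\mathcal E$, the bounds \eqref{eq:rem} give
\[
\gamma_\tau<\alpha,\qquad\abs{\pi_\tau}\sqrt{\beta_\tau}<\sqrt\alpha,\qquad\sqrt{\beta_\tau}<1-5a+\sqrt\alpha .
\]
Since $2\sqrt\alpha\le a$, inequality \eqref{eq:move} shows that $\abs{\psi_{t_0}}\ge3a$ at the start $t_0$ of the phase of step $\tau$.

Let $\tau'$ be the first start of a phase at which $\abs\psi\ge a$. On $\mathcal E$ we have $\tau'\le t_0$ and $\abs{\psi_{\tau'}}\le a+2\sqrt\alpha\le2a$. So $\psi$ moves by at least $a$ between $\tau'$ and $t_0$, using only steps $s$ with $\gamma_s+\beta_s<\alpha$. By \eqref{eq:max}, the martingale formed by all such steps from $\tau'$ on has conditional variance at most $\alpha$. Two applications of Kolmogorov's maximal inequality give
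\[
\Pr(\mathcal E)\le\Pr(\tau'\le\tau)\cdot\frac\alpha{a^2}\le\frac{\E\psi_\tau^2}{a^2}\cdot\frac\alpha{a^2}\le\frac{Y_k+\E\xi^2}2 .
\]

If $k$ survives Stage 2, then $\theta_\tau=0$. It dies with probability at most $Y_k$. If it dies and $\abs{\psi_\tau}<1-a$, then $\abs\xi\ge1-\kappa(1-a)\ge a/2$. Therefore
\[
\E\theta_\tau\le(1-\alpha)Y_k+\alpha\Big(\Pr(\mathcal E)+\frac{4\E\xi^2}{a^2}\Big)\le\Big(1-\frac\alpha2\Big)Y_k+\frac12\E\xi^2 .
\]
Multiply by $\kappa^2\mu_k$, sum over $k$, and use \eqref{eq:defs}.
\end{proof}

\begin{claim}\label{clm:third}
If the third walk is not cheap, then $\mu^*(B)=O(\eta+\eps^*)$.
\end{claim}

\begin{proof}
Claim \ref{clm:track} gives $\Delta=O(\sqrt{P\eta}+\eta)$. With Claim \ref{clm:scalar}, this yields
\begin{equation}\label{eq:PD}
P=O(Y+\eta),\qquad\Delta=O(\sqrt{Y\eta}+\eta).
\end{equation}
In Stages 1 and 2, the image under $R$ of the direction of the signed sum is
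\[
R\Big(w_t+\sum_ku_t(k)v_k\Big)=\sum_kr_k\big(\ip{w_t}{e_k}+u_t(k)\big)q_k+\sum_ku_t(k)h_k+Fw_t .
\]
By \eqref{eq:Phi}, \eqref{eq:F}, and \eqref{eq:budget}, the expected cost after these stages is at most
\[
\big(\sqrt{P+\Delta}+\sqrt\Delta+2\kappa\sqrt\eta\big)^2\le\Big(1+\frac\alpha{16}\Big)P+O(\Delta+\eta)\le\Big(1-\frac\alpha8\Big)Y+O(\eta).
\]
The last step uses Claim \ref{clm:scalar}, \eqref{eq:PD}, and the AM--GM inequality.

Consider Stage 3. For a pivot $p$, let $f_p$ be the unit vector along the component of $Rv_p$ orthogonal to the vectors $Rv_{p'}$ of the later pivots, or $0$ if that component vanishes. Throughout the phase of $p$, we have $\sqrt{c_t}\le\ip{f_p}{Rv_p}\le r_p+\abs{\ip{f_p}{h_p}}$. Write $c_t\le\mu_p+(c_t-\mu_p)_+$. By \eqref{eq:max} and Claim \ref{clm:err}, the second term adds at most $8\eta$ to the expected cost. Coordinate $k$ has expected quadratic variation $1-Y_k$ in this stage, so the first term adds at most $\sum_k\mu_k(1-Y_k)\le1-Y$.

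The expected final cost is thus at most $1-\alpha Y/8+O(\eta)$. As the walk is not cheap, $Y=O(\eta)$. Claim \ref{clm:scalar}, \eqref{eq:PD}, and \eqref{eq:F} then give
\begin{equation}\label{eq:noise}
\E\norm{RN}^2\le2\sum_k\mu_k\E\ip N{e_k}^2+2\kappa^2\norm F_F^2=O(\eta).
\end{equation}

Stage 1 supplies a lower bound on the same quantity. At its end, the coordinates in $B$ equal $\lambda\chi$ for some random $\chi\in\{\pm1\}^B$. Let $Q=\sum_{j\in B}\chi(j)b_j$ and $Z=\sum_{j\in B}\chi(j)(b_j-e_j^*)$. By \eqref{eq:budget}, $\E[QQ^\top]\preceq2I$ and $\E[ZZ^\top]\preceq I/8$. For $p\in B$, the variable $\ip Q{e_p^*}=\chi(p)+\ip Z{e_p^*}$ therefore has $L^2$ norm at least $1/2$. Applying Claim \ref{clm:tri} to the second family, we get
\[
\big(\E\norm{RQ}^2\big)^{1/2}\ge\tfrac12\sqrt{\mu^*(B)}-\sqrt{2\eps^*}.
\]
Martingale increments are orthogonal, so $\E\norm{RN}^2\ge\lambda^2\E\norm{RQ}^2$. Comparing with \eqref{eq:noise} proves the claim.
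\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Claim \ref{clm:main}]
Each walk takes $O(n)$ steps, and each step solves least-squares problems, so the procedure runs in polynomial time. If the first walk is cheap, we are done. Otherwise, its defect is at most $\eta^2$ with probability at least $1/2$. Fix such an outcome.

We show that either the second walk is cheap, or, with probability at least $\eta$ over the second walk, the third walk is cheap. The procedure then succeeds with overall probability at least $\eta\eps/4\ge\eps^2/4$.

Suppose that neither alternative holds. By \eqref{eq:cost} and Claim \ref{clm:gauss}, the second walk satisfies
\begin{equation}\label{eq:slack}
\E\eps^*+\E\sum_t\pi_t^2\,\partial c_t\le2\eps=\eta^2 .
\end{equation}
Since $\mu^*(B)\le1$, Claim \ref{clm:third} gives $\E\mu^*(B)=O(\eta)$. Claim \ref{clm:match} then gives
\[
\sum_k\mu_k\Pr(\Lambda_k<\mu_k/2)=O(\eta).
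\]

Fix $k$. Cap the running sum that defines $\Lambda_k$ at $\mu_k/2$, and let $\nu_t\in[0,\partial c_t]$ be the increments of the capped sum. They are determined by the past, and they vanish except at single steps with pivot in $\Gamma_k$. Given $y$, the process $\sigma_k(x_t)$ is a martingale bounded by $1$. By \eqref{eq:single},
\[
\frac{\mu_k}2\sigma_k(y)=\E\Big[\frac{\mu_k}2\sigma_k(x_{\rm end})\,\Big|\,y\Big]=\E\Big[\sum_t\nu_t\pi_t+\Big(\frac{\mu_k}2-\sum_t\nu_t\Big)\sigma_k(x_{\rm end})\,\Big|\,y\Big].
\]
Take absolute values and expectations, and sum over $k$. Since $\sum_t\partial c_t\le1$, Cauchy--Schwarz and \eqref{eq:slack} give
\[
\sum_k\mu_k\E\abs{\sigma_k(y)}\le2\,\E\sum_t\abs{\pi_t}\,\partial c_t+\sum_k\mu_k\Pr(\Lambda_k<\mu_k/2)=O(\eta)=O(\sqrt{c_0}\,\zeta).
\]
By Claim \ref{clm:gauss} and \eqref{eq:F}, the left side is at least $\zeta/40$. This is a contradiction when $c_0$ is small enough.
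\end{proof}

It remains to pass from one matrix $R$ to the operator norm. Rao and Zhang \cite{RZ25} make the corresponding step with multiplicative weights; we use Blackwell's argument \cite{Bla56}. For a symmetric matrix $M$, let $M^+$ be its positive part, so that $\norm{M^+}_F$ is the distance from $M$ to the negative semidefinite cone.

Suppose that $X$ is feasible for \eqref{eq:sdp} and has value at most $c_0$. Start from $M_0=0$. In round $i$, choose $R$ with $\norm R_F=1$ such that $M_{i-1}^+$ is a nonnegative multiple of $R^\top R$. By Claim \ref{clm:main}, there is a signing $z_i$ of cost at most $1-\eps/2$. Put
\[
G_i=Vz_iz_i^\top V^\top-(1-\eps/2)I,\qquad M_i=M_{i-1}+G_i .
\]
Then $\tr(M_{i-1}^+G_i)\le0$, and so
\[
\norm{M_i^+}_F^2\le\norm{M_{i-1}^++G_i}_F^2\le\norm{M_{i-1}^+}_F^2+(n^2+d)^2 .
\]
After $m=\lceil16(n^2+d)^2/\eps^2\rceil$ rounds, $M_m/m\preceq(\eps/4)I$. A uniform choice among $\pm z_1,\ldots,\pm z_m$ has mean $0$, and its signed sum has covariance norm at most $1-\eps/4$. In particular, $C(\V,0)\le1-\eps/4$.

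The feasible region of \eqref{eq:sdp} is bounded, and it contains every $X$ with $I\preceq X\preceq2I$. So the ellipsoid method \cite{GLS88} finds, in polynomial time, a feasible $X$ whose value is within $c_0/2$ of the optimum.

For part (a), accept if and only if $VXV^\top\preceq c_0I$. If $C(\V,0)\le c_0/2$, we accept. If we accept, then $C(\V,0)\le1-\eps/4$.

For part (b), carry out the $m$ rounds with this $X$. Repeat the procedure of Claim \ref{clm:main} polynomially many times in each round, so that all rounds succeed except with probability $\eps/(8n^2)$. On failure, output the all-ones vector with a uniform sign. Since $\norm{Vx}^2\le n^2$ for every signing, the output has mean $0$ and satisfies $\norm{\cov(Vx)}\le1-\eps/8$.

Finally, $\log(8n)\le4\log n$ for $n\ge2$, so $\eps\ge c_0/(16\log n)$. Both parts of Theorem \ref{thm:alg} hold with $c_2=c_0/128$.

\end{document}
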